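# The number of segments in multileaf collimator field segmentation with minimum monitor units

Claude

*Autonomous unpublished manuscript*

## Abstract

An intensity map is an $m\times n$ matrix with entries in $\{0,\dots,L\}$. We ask how many multileaf collimator segments are needed to realize it with the smallest total number of monitor units (TNMU), in the model without interleaf constraints. In the worst case the answer is $(1+o(1))\,mn(1-L^{-1/m})$ as $n,L\to\infty$, and Engel's greedy algorithm with integer coefficients meets this bound. For a uniformly random map with polynomially many rows the answer is
$$(1+o(1))\,\frac{mn\log L}{\log L+2m\log n},$$
provided that $n$, $m$ and $\log L/\log n$ tend to infinity. This asymptotic value does not change if the condition on the TNMU is dropped. For special maps the condition is expensive: it may force $m^2/2$ segments where $2m^{4/3}$ suffice. A relative tolerance $\varepsilon$ in the TNMU always reduces the loss to a factor $O(\log(1/\varepsilon))$, and this order is best possible.

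**Key words:** leaf sequencing, multileaf collimator, IMRT, greedy algorithm, random intensity maps

## 1 Introduction

In static intensity modulated radiotherapy, a multileaf collimator produces a prescribed intensity map as a weighted sum of leaf configurations, called segments. The treatment time depends on the total number of monitor units (TNMU) and on the number of segments (NS). Engel [4] proved a formula for the smallest TNMU and gave a greedy algorithm which attains it. The algorithm uses remarkably few segments in experiments, and he asked for an explanation. He also proved that a map with continuously distributed entries almost surely needs $mn$ segments, and pointed out that the argument breaks down for the discrete maps which occur in practice.

Minimizing the NS has since been shown to be NP-hard [1] and APX-hard [2]. Luan et al [6] and Biedl et al [3] gave approximation algorithms with ratios of order $\log L$. Biedl et al also constructed maps whose NS has an extra logarithmic factor. For the greedy algorithm, [4] gives the bound $mn+n-1$, and Lust and Teghem [8] remark that no good bound has been found. They also give a small example in which the two objectives cannot be minimized together.

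In this paper we quantify how far the two objectives are compatible. Section 3 determines the largest NS that minimum TNMU can require, asymptotically for $n,L\to\infty$ and any $m$. The greedy algorithm with integer coefficients is asymptotically optimal in this sense, however its segments are chosen. Section 4 determines the order of the worst-case loss in the NS caused by a given tolerance in the TNMU. With zero tolerance the loss can be polynomial in the size of the map.

Section 5 gives the discrete counterpart of Engel's theorem on random maps. For polynomially bounded $m$ we find the order of the smallest NS for every $L$. We find its asymptotic value when $m$ and $\log L/\log n$ tend to infinity, and in this range minimum TNMU is asymptotically free. Section 6 shows that on random maps with fixed $L$ and $n\to\infty$, Engel's own rule is within a factor $1+O(\log\log L/\log L)$ of the smallest NS.

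## 2 Mathematical formulation and the greedy algorithm

Let $[n]=\{1,\dots,n\}$ and $x^+=\max\{0,x\}$. A *segment* is an $m\times n$ zero–one matrix whose ones in row $i$ form a possibly empty interval $I_i$. Let $A\neq O$ be a nonnegative integer matrix. A *segmentation* of $A$ is a representation $A=\sum_{t=1}^k u_tS_t$ with segments $S_t$ and coefficients $u_t\ge0$. Its NS is $k$ and its TNMU is $\sum_t u_t$.

Put $a_{i,0}=a_{i,n+1}=0$, $d_{ij}=a_{ij}-a_{i,j-1}$, and
$$c_i(A)=\sum_{j=1}^{n+1}d_{ij}^+=\frac12\sum_{j=1}^{n+1}|d_{ij}|,\qquad c(A)=\max_i c_i(A).$$
The *complexities* $c_i$ and $c$ satisfy the triangle inequality on all real matrices, and $c(S)\le1$ for a segment $S$. The smallest TNMU equals $c(A)$ [4, Theorem 1].

Let $s(A)$ be the smallest NS of a segmentation. Let $s_\varepsilon(A)$ be the smallest NS of a segmentation with TNMU at most $(1+\varepsilon)c(A)$. Thus $s_0(A)$ belongs to minimum TNMU. All bounds below hold both for real and for integer coefficients.

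For a nonempty interval $I=[l,r]$ put
$$\mu_i(I)=\Big(\min_{j\in I}a_{ij}-\max\{a_{i,l-1},a_{i,r+1}\}\Big)^+ .$$
This is the number of integers $h\ge1$ for which $I$ is a maximal interval of $\{j:a_{ij}\ge h\}$. We call $I$ a *level interval* if $\mu_i(I)>0$. Row $i$ is the sum of its level intervals with multiplicities $\mu_i(I)$, and these multiplicities sum to $c_i(A)$. Let
$$\rho_i=|\{j\in[n]:a_{ij}>0,\ d_{ij}\ne0\}|.$$
A level interval is determined by the first position of its minimum, and this position is counted by $\rho_i$. Hence row $i$ has at most $\rho_i\le n$ level intervals. As in [6], a row which is a combination of $k$ intervals has $\rho_i\le2k$.

**Lemma 1.** *Suppose that a matrix has a segmentation with $k$ segments and TNMU at most $U$. If a row of complexity at most $U$ is appended, the new matrix has a segmentation with at most $k+n$ segments and TNMU at most $U$. In particular, $s_0(A)\le mn$.*

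*Proof.* Lay out the $k$ coefficients as consecutive time intervals, starting at time $0$. Do the same with the multiplicities of the level intervals of the new row. Cut at all right endpoints. Each piece defines a segment, where a row is closed once its own time is over. □

We recall the algorithm of [4]. A pair $(u,S)$ is *admissible* if $A-uS\ge O$ and $c(A-uS)=c(A)-u$. The *gap* of row $i$ is $g_i=c(A)-c_i(A)$. An interval is *essential* in row $i$ if it is empty, or if it is $[l,r]$ with $x=d_{il}>0$ and $y=-d_{i,r+1}>0$. Its *loss* is
$$\lambda(u,\emptyset)=u,\qquad \lambda(u,[l,r])=(u-x)^++(u-y)^+ .$$
Subtracting $u$ on an essential interval $I$ changes $c_i$ to $c_i-u+\lambda(u,I)$. We call $I$ *feasible for $u$* if $\lambda(u,I)\le g_i$ and all entries on $I$ are at least $u$.

A pair with essential intervals is admissible exactly when all its intervals are feasible, and the new gaps are then $g_i-\lambda(u,I_i)$. If $u$ occurs in an admissible pair, it occurs in one with essential intervals [4, Lemma 6].

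**Greedy algorithm:**

while $A\ne O$

- find the largest integer $u$ for which every row has a feasible essential interval;
- choose such an interval in each row, forming a segment $S$;
- output $(u,S)$ and put $A:=A-uS$.

A level interval is feasible for all $u\le\mu_i(I)$, and the empty interval for all $u\le g_i$. Hence $u\ge1$, and the algorithm ends with TNMU $c(A)$. A step takes polynomial time [4]. The formulation in [4] also permits fractional $u$; we always take integers.

## 3 The number of segments in the worst case

The potential in the next proof is a variant of Engel's NS-complexity. The estimate $u\ge c/\varphi_i$ is familiar from greedy couplings, cf. [12, Lemma 2.1]. The sharp bound comes from using the two together.

**Theorem 2.** *Let $c=c(A)$, $Q\ge2+\max_i\rho_i$ be an integer, and $0<z\le c$. The number $T$ of steps of the greedy algorithm satisfies $T\le mQ$ and*
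$$T\le z+1+mQ\big(1-(z/c)^{1/m}\big)\le z+1+Q\ln(c/z).$$

*Proof.* Put $\varphi_i=\rho_i+\min\{g_i,2\}$. No $\varphi_i$ ever increases, because gaps do not increase and zero entries and zero differences remain zero.

In each step some row $i$ has no feasible interval for $u+1$. We charge the step to such a row and show that $\varphi_i$ decreases. Let $I$ be the interval chosen in this row.

*Case 1.* $I=\emptyset$. Then $g_i=u\ge1$, and the new gap is $0$.

*Case 2.* Some entry on $I$ equals $u$. The first such position is counted by $\rho_i$ before the step, but not afterwards.

*Case 3.* $I=[l,r]$ and all entries on $I$ exceed $u$. Then $\lambda(u+1,I)>g_i$. Hence the new gap is smaller than $\lambda(u+1,I)-\lambda(u,I)\le2$. It is therefore at most $1$, and $u\ge\min\{x,y\}$. If $\lambda(u,I)>0$, then $\min\{g_i,2\}$ decreases. Otherwise $u=x$ or $u=y$. If $u=x$, position $l$ ceases to be counted by $\rho_i$. If $u=y$, then $a_{i,r+1}=a_{ir}-u>0$, and position $r+1$ ceases to be counted.

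This proves $T\le mQ$.

In the charged row, $g_i$ and all $\mu_i(I)$ are at most $u$. At most $\varphi_i$ of these numbers are nonzero, and their sum is the current complexity. So the step multiplies the complexity by at most $1-1/\varphi_i$. Suppose that $k_i$ of the first $t$ steps are charged to row $i$. The complexity after these steps is at most
$$c\prod_{i=1}^m\prod_{j=0}^{k_i-1}\Big(1-\frac1{Q-j}\Big)=c\prod_{i=1}^m\Big(1-\frac{k_i}Q\Big)\le c\Big(1-\frac t{mQ}\Big)^m .$$
For $t=\lceil mQ(1-(z/c)^{1/m})\rceil$ this is at most $z$. Every further step lowers the complexity by at least $1$. The last inequality of the theorem follows from $1-e^{-x}\le x$. □

Our lower bounds extend the harmonic sum argument of Biedl et al [3, Lemma 4].

**Lemma 3.** *Let $0=v_0<v_1\le\dots\le v_k$. Suppose that for each $i\in[k]$ we have $c_i(A)=c(A)$, and at least $N$ differences in row $i$ equal $v_i$.*

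*a) $s_0(A)\ge N\sum_{i=1}^k(1-v_{i-1}/v_i)$.*

*b) If $v_i=2^i$ for $i\in[k]$ and $\varepsilon c(A)\le N$, then $s_\varepsilon(A)\ge Nk/4$.*

*Proof.* Take a segmentation with TNMU at most $(1+\varepsilon)c(A)$, and fix $i\in[k]$. Let $b_j$ be the sum of the coefficients whose interval in row $i$ begins at $j$. Then $b_j\ge d_{ij}^+$ and
$$\sum_j(b_j-d_{ij}^+)\le\varepsilon c(A).\tag{1}$$

In a), where $\varepsilon=0$, we have $b_j=v_i$ at $N$ positions. So the coefficients of size at most $\theta_i=v_i$ sum to at least $M_i=Nv_i$.

In b), consider a position with $d_{ij}=v_i$ at which a coefficient larger than $2v_i$ begins. It contributes more than $v_i$ to (1), so there are at most $N/v_i$ such positions. Hence the coefficients of size at most $\theta_i=2v_i$ sum to at least $M_i=N(2^i-1)$.

Put $M_0=0$ and $1/\theta_{k+1}=0$. Every coefficient $u$ satisfies
$$1\ge u\sum_{i:\,u\le\theta_i}\Big(\frac1{\theta_i}-\frac1{\theta_{i+1}}\Big).$$
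Summing over the coefficients, we see that the NS is at least
$$\sum_{i=1}^kM_i\Big(\frac1{\theta_i}-\frac1{\theta_{i+1}}\Big)=\sum_{i=1}^k\frac{M_i-M_{i-1}}{\theta_i}.$$
This gives both assertions. □

**Theorem 4.** *On every $m\times n$ matrix with entries in $\{0,\dots,L\}$, the greedy algorithm uses at most*
$$m(n+2)(1-L^{-1/m})+(n+3)/2$$
*segments. If $n,L\to\infty$ and $m$ is arbitrary, then both its largest NS and the largest value of $s_0(A)$ on these matrices are $(1+o(1))\,mn(1-L^{-1/m})$.*

*Proof.* Apply Theorem 2 with $Q=n+2$ and $z=c/L\le(n+1)/2$. This gives the first assertion.

Let $\psi=m(1-L^{-1/m})$. If $m\le\sqrt{\ln L}$, then $\psi=(1-o(1))m$ and we use $T\le mQ$. Otherwise $\psi\to\infty$ and the term $(n+3)/2$ is negligible. In both cases $T\le(1+o(1))n\psi$.

For the lower bound put
$$p=\lfloor\min\{\sqrt n,\ln L\}\rfloor,\quad V=\lfloor L/p\rfloor,\quad k=\min\{m,\lceil\ln^2L\rceil\},\quad K=\lceil\ln^3L\rceil .$$
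Let $\theta=(V/K)^{1/k}$ and $v_i=\lfloor K\theta^i\rfloor\le V$ for $i\in[k]$. Row $i\le k$ consists of $\lfloor n/(p+3)\rfloor$ copies of
$$\big(v_i,\,2v_i,\,\dots,\,pv_i,\ 0,\ p(V-v_i),\ 0\big).$$
All remaining entries are zero. Each copy has complexity $pV$, so Lemma 3a applies with $N=(1-o(1))n$. Since $v_{i-1}/v_i\le1/\theta+2/K$, we get
$$s_0(A)\ge N\big(k(1-1/\theta)-2k/K\big).$$
Here $k/K=o(1)$ and $\ln(V/K)=(1-o(1))\ln L$. By concavity of $1-e^{-x}$,
$$k(1-1/\theta)\ge(1-o(1))\,k(1-L^{-1/k})=(1-o(1))\psi .$$
For the last equality note that if $k<m$, both sides are $(1-o(1))\ln L$. □

## 4 The price of minimum TNMU

We first show that any segmentation can be repaired so that its TNMU becomes almost minimum.

**Theorem 5.** *Let $0<\varepsilon\le1$. From a segmentation of $A$ with $k$ segments one can compute in polynomial time a segmentation with TNMU at most $(1+\varepsilon)c(A)$ and at most $6k\ln(5/\varepsilon)$ segments.*

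*Proof.* Write $c=c(A)$ and $A=\sum_{t=1}^ku_tS_t$. If $\varepsilon c<2k$, run the greedy algorithm on $A$ and use Theorem 2 with $Q=2k+2$ and $z=\min\{k,c\}$.

Otherwise put
$$q=\lfloor\varepsilon c/(2k)\rfloor\ge\varepsilon c/(4k),\qquad H=\sum_t\lfloor u_t/q\rfloor S_t .$$
The matrix $A-qH$ is a combination of the $S_t$ with coefficients in $[0,q)$. We keep these $k$ terms and segment $H$ greedily. The triangle inequality gives $qc(H)\le c+kq$. Hence the total TNMU is at most $c+2kq\le(1+\varepsilon)c$.

Moreover $c(H)\le5k/\varepsilon$, and $\rho_i\le2k$ in every row of $H$. By Theorem 2 with $z=\min\{k,c(H)\}$, the total NS is at most
$$2k+1+(2k+2)\ln(5/\varepsilon)\le6k\ln(5/\varepsilon).\qquad\square$$

To bound the price from below, we need a few numbers from which differences of many sizes can be formed, each in many disjoint ways. Reed's decoding of Reed–Muller codes [11] suggests how to find them.

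**Lemma 6.** *Let $1\le D\le r$, $m\le\binom rD$ and $N=2^{r-D}$. There is an $m\times(3N+1)$ matrix $A$ with $s(A)\le2^r+m$ and $c(A)\le2^{r+m}$ which satisfies the hypothesis of Lemma 3 with $k=m$ and $v_i=2^i$.*

*Proof.* Choose distinct $D$-element sets $T_1,\dots,T_m\subseteq[r]$. For $X\subseteq[r]$ put
$$w(X)=1+\sum_{i:\,T_i\subseteq X}2^i<2^{m+1}.$$
Fix $i$ and $Y\subseteq[r]\setminus T_i$. Let $x_{iY}$ be the sum of $w(Y\cup Z)$ over all $Z\subseteq T_i$ with $|T_i\setminus Z|$ odd. Let $y_{iY}$ be the corresponding sum with $|T_i\setminus Z|$ even.

The constant term of $w$ cancels in $y_{iY}-x_{iY}$. So does the term of each $T_{i'}\ne T_i$, because it does not depend on the elements of the nonempty set $T_i\setminus T_{i'}$. Thus $y_{iY}-x_{iY}=2^i$.

Let $c=\max_i\sum_Yy_{iY}\le2^{r+m}$. Row $i$ consists of the $N$ triples $(x_{iY},y_{iY},0)$, followed by the entry $c-\sum_Yy_{iY}$. Every row has complexity $c$, and row $i$ has $N$ differences equal to $2^i$.

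In each row, a set $X$ contributes $w(X)$ to exactly one entry. Hence one segment for each $X$ produces all columns but the last. The last column takes at most $m$ further segments. □

**Theorem 7.** *Let $m\ge1$, $L\ge2$ and $0\le\varepsilon\le1/2$. Over all matrices with $m$ rows, any number of columns, and entries in $\{0,\dots,L\}$,*
$$\sup_A\frac{s_\varepsilon(A)}{s(A)}=\Theta\big(\min\{m,\ \log L,\ \log(1/\varepsilon)\}\big).$$
*The constants are absolute, and $\log(1/0)=\infty$.*

*Proof.* Let $s=s(A)$. Theorem 2 with $Q=2s+2$ gives $s_0(A)\le4ms$. The coefficient of a nonzero segment is at most $L$, so $c(A)\le sL$. Taking $z=c(A)/L$ therefore gives $s_0(A)\le(2+4\ln L)s$. The third upper bound is Theorem 5.

For the lower bound let $r$ be the largest integer with $r\le m$, $4^r\le L$ and $\varepsilon\le2^{-r-1}$. If $r=0$, the trivial bound $1$ suffices. Otherwise use Lemma 6 with $D=1$ and $r$ rows, and append zero rows. The entries are at most $c(A)\le4^r\le L$. We have $N=2^{r-1}\ge\varepsilon c(A)$ and $s(A)\le4N$. Lemma 3b gives $s_\varepsilon(A)\ge rs(A)/16$. □

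These examples have exponentially many columns. With another choice of parameters the price becomes polynomial in the dimensions.

**Theorem 8.** *For infinitely many $m$ there is an $m\times(3m+1)$ matrix $A$, with entries of $O(m)$ binary digits, such that*
$$s(A)\le2m^{4/3}\qquad\text{and}\qquad s_0(A)\ge m^2/2 .$$

*Proof.* Take $r=4D$ and $m=N=8^D$. For large $D$ we have $m\le\binom{4D}D$, since $256/27>8$. Apply Lemma 6 and Lemma 3a. □

## 5 Random intensity maps

From now on the entries of $A$ are independent and uniform on $\{0,\dots,L\}$, as in the experiments of [4]. We let $n\to\infty$ and assume $m\le n^C$ for a fixed positive integer $C$. The number $L\ge1$ may depend on $n$ arbitrarily. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. Put
$$\alpha=\frac{\ln(L+1)}{\ln n},\qquad F=\frac{mn\alpha}{\alpha+2m}.$$

**Theorem 9.** *For every fixed $\eta>0$, w.h.p.*
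$$\max\{F-1,\ n/5\}\le s(A)\le s_0(A)\le(1+\eta)F+O(n).$$
*Moreover, a polynomial time algorithm finds w.h.p. a segmentation with minimum TNMU and at most $(1+\eta)\min\{n\alpha/2,\ mn\}+O(n)$ segments. The implied constants depend only on $C$ and $\eta$.*

Thus $s(A)$ and $s_0(A)$ always have order $n+F$. If $m\to\infty$ and $\alpha\to\infty$, then $F/n\to\infty$ and both are $(1+o(1))F$. In this range the algorithm comes arbitrarily close to the optimum when $\alpha/m$ tends to $0$ or $\infty$. In between it is within a factor arbitrarily close to $2$. For $\alpha/m\to\infty$ we recover the value $mn$ of [4, Theorem 2].

Matching a counting bound by a construction with large digits is an idea of Lupanov [7] and Pippenger [10]. Digit splitting for segmentations appears in [3, 6].

We use McDiarmid's inequality [9]. If a function of $N$ independent variables changes by at most $\kappa$ when one variable changes, then it deviates from its mean by at least $\tau$ with probability at most $2\exp(-2\tau^2/(N\kappa^2))$.

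**Lemma 10.** *a) For $n\ge2$ we have $\Pr[s(A)\le k]\le n^{2mk}(L+1)^{k-mn}$. In particular, $s(A)\ge F-1$ w.h.p.*

*b) W.h.p. $s(A)\ge n/5$. If $L\ge21$, then w.h.p.*
$$s(A)\ge n\,\frac{\ln L-3}{\ln L+\ln(1+\ln L)}.$$

*Proof.* a) There are at most $n^{2m}$ segments. A matrix in the span of $k$ given segments is determined by at most $k$ of its entries. So this span contains at most $(L+1)^k$ of the possible matrices. For $k\le F-1$ the resulting bound is at most $n^{-2m-\alpha}$.

b) An interval must begin at every positive difference of the first row. The number of these differences has mean at least $n/4$, and McDiarmid's inequality gives the first claim.

Suppose that the first row is a nonnegative combination of $k\le n$ intervals. By Carathéodory's theorem it is a positive combination of $k'\le k$ linearly independent ones. Interval matrices are totally unimodular, so the coefficients $w_t$ are integers in $[L]$.

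Order these intervals by their left endpoints, for which there are at most $4^n$ choices. Their lengths $\ell_t$ satisfy $\sum_tw_t\ell_t\le nL$. Hence the number of choices of the pairs $(w_t,\ell_t)$ is at most
$$e^n\Big(\sum_{w=1}^L\sum_{\ell\ge1}e^{-w\ell/L}\Big)^{k'}\le e^n\big(L(1+\ln L)\big)^k .$$
The probability in question is thus at most $(n+1)(4e)^n(L(1+\ln L))^kL^{-n}$. For $k$ not exceeding the asserted bound, this is at most $(n+1)(4/e^2)^n$. □

The next lemma will take care of the leading digits of the entries.

**Lemma 11.** *Let $L\le n^K$ with $K$ fixed. Put $\ell=\lceil n^{1/8}\rceil$, and let $b$ be the number of digits of $L$ in base $\ell$. W.h.p. every matrix formed by some of the rows of $A$ has a segmentation with minimum TNMU and at most $bn+o(n)$ segments. It can be found in polynomial time.*

*Proof.* Divide the columns into consecutive blocks of length $\ell$, the last one possibly shorter. Call an interval *inner* if it lies in one block and contains neither end column of that block. For an inner interval $I$, the number $\mu_i(I)$ depends only on the entries of its block.

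Split each $\mu_i(I)$ with $I$ inner into its nonzero digit terms $v=z\ell^t$, where $1\le z<\ell$ and $0\le t<b$. Let $N_i(v)$ be the number of terms of value $v$ in row $i$. This is a sum of independent block contributions in $[0,\ell]$, and its mean does not depend on $i$. By McDiarmid's inequality, w.h.p. all $N_i(v)$ are within $n^{0.6}$ of their means.

Consider a level interval which is not inner, and let $p$ be the first position of its minimum. The interval contains an end column of the block of $p$. So $a_{ip}$ is positive and not larger than any entry between $p$ and that column. For the $t$-th position from a given end of a block, this has probability
$$\sum_{a=1}^L\frac1{L+1}\Big(1-\frac a{L+1}\Big)^{t-1}\le\frac1t .$$
Hence a block has on average at most $2(1+\ln\ell)$ such positions. The blocks are independent, so w.h.p. every row has $O(n^{7/8}\ln n)$ level intervals which are not inner.

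Assume these events, and consider any set of rows. For each $v$ form $\min_iN_i(v)$ segments with coefficient $v$, each taking one term of value $v$ from every row. These are at most $bn$ segments. Let $U$ be the sum of their coefficients.

What remains of row $i$ is a combination of $O(n^{7/8}\ln n)$ intervals, with coefficient sum $c_i(A)-U$. So the complexity of the matrix has dropped by $U$. By Theorem 2 with $z=1$, the greedy algorithm finishes in $O(n^{7/8}\ln^2n)$ steps. □

Together with Lemma 10b, this shows that $s(A)$ and $s_0(A)$ are w.h.p. $(1+o(1))n$ if $L\to\infty$ and $L<n^{1/8}$.

For the remaining digits we need a hashing lemma. It is a version, for permutations, of the second moment argument for subset sums in [5].

**Lemma 12.** *Let $w_{tv}$ ($t\in[b]$, $v\in[h]$) and $y_1,\dots,y_{h-1}$ be independent and uniform in $\mathbb Z_q$. Suppose that $(h/e)^{b-1}\ge qh\Gamma$ with $\Gamma\ge2$. With probability at least $1-2/\Gamma$ there are permutations $\pi_1,\dots,\pi_b$ of $[h]$ such that*
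$$\sum_{t=1}^bw_{t,\pi_t(v)}=y_v\qquad\text{for all }v\in[h-1].$$

*Proof.* For fixed $w$, let $P$ be the distribution on $\mathbb Z_q^{h-1}$ of the left-hand sides under independent uniform permutations. Index its Fourier coefficients by the vectors $f\in\mathbb Z_q^h$ with $f_h=0$. By Parseval's identity, the fraction of points outside the support of $P$ is at most $\sum_{f\ne0}|\widehat P(f)|^2$.

Let $M(f)$ be the number of distinct rearrangements of $f$. Expand the square and average over $w$. A pair of permutation tuples contributes $1$ if the two tuples rearrange $f$ in the same way for every $t$, and $0$ otherwise. Hence
$$\mathbb E_w|\widehat P(f)|^2=M(f)^{-b}.$$

Group the vectors $f$ by their multisets of entries. At most $(qh)^\sigma$ multisets have exactly $\sigma\ge1$ distinct nonzero values. Each belongs to at most $M(f)$ vectors. Since the value $0$ occurs as well,
$$M(f)\ge h!/(h-\sigma)!\ge(h/e)^\sigma .$$
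The failure probability is therefore at most
$$\sum_{\sigma\ge1}\big(qh(e/h)^{b-1}\big)^\sigma\le2/\Gamma.\qquad\square$$

Fix $0<\eta\le1/2$, and put $\alpha_0=(3C+6)/\eta^2$ and $B=\lceil n^{1-\eta}\rceil$. The constants in $O(\eta)$ below are absolute.

**Lemma 13.** *Let $\alpha_0\le\alpha\le m/\eta$, and let $q$ be a power of $B$ with $B\le q\le n^\alpha$. Let $R$ be a uniform $m\times n$ matrix over $\mathbb Z_q$. W.h.p. there is a combination $A_0$ of $k$ segments, with integer coefficients in $[0,q)$, such that $A_0\equiv R\pmod q$. One can achieve*

*a) $k\le(1+O(\eta))\,n\alpha/2$, in polynomial time;*

*b) $k\le(1+O(\eta))F$, provided that $\alpha\ge\eta m$.*

*Proof.* The differences $\delta_{ij}$ of $R$ at the positions $2\le j\le n$ are independent and uniform in $\mathbb Z_q$. It suffices to produce these differences. The error is then constant in each row, and it is removed by $\lceil\log_2q\rceil$ segments with coefficients $1,2,4,\dots$ whose rows are full or empty. This number is negligible in both a) and b).

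We say that $[l,r]$ *joins* position $l$ to position $r+1$. With coefficient $w$, it adds $w$ to the difference at $l$ and $-w$ to the difference at $r+1$. Positions $1$ and $n+1$ carry no condition.

a) Split the positions $2,\dots,n$ into a left and a right half. Expand the residue $\delta_{ij}$ in base $B$ at each left position, and the residue $-\delta_{ij}$ at each right position. There are $\log_Bq\le\alpha/(1-\eta)$ digit places, and the digits are independent and uniform.

Put $J=\lceil(1+\eta)n/(2B)\rceil$. Since $n/B=\Omega(n^\eta)$, Chernoff's bound shows that w.h.p. no half of a row has more than $J$ positions with a given digit in a given place.

For each place $t$ and digit $z$ take $J$ segments with coefficient $zB^t$. In row $i$, the $j$-th of them joins the $j$-th left position having this digit to the $j$-th right position having this digit. A missing left position is replaced by $1$, and a missing right position by $n+1$. This produces all required differences with $BJ\log_Bq\le(1+O(\eta))n\alpha/2$ segments.

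b) Here the coefficients are read off from $R$ itself. Each coefficient settles one difference in its own row and serves as a random number in the other rows.

Note that $m\ge\eta\alpha_0\ge1/\eta$. Put $b=\lceil(1+\eta)\alpha\rceil$, and let $\tau$ be the least integer such that
$$\tau\ge\frac{(n+1)b}{b+2m-2}\qquad\text{and}\qquad h=\frac{n+1-\tau}2\in\mathbb Z .$$
Then $(m-1)\tau\ge bh$. As $b$ and $m$ have the same order, we have $h=\Omega(n)$ and $m\tau\le(1+O(\eta))F$.

For each row $i$ and each of the last $\tau$ positions $j\le n$, take one segment with coefficient $\delta_{ij}$. In row $i$ it joins $j$ to $n+1$. This settles the last $\tau$ positions of every row.

It remains to settle the positions $2,\dots,2h-1$. Fix a row $i$. Select, independently of $R$, exactly $bh$ of the $(m-1)\tau$ segments which belong to other rows, and arrange their coefficients in a $b\times h$ array. The other segments belonging to other rows are empty in row $i$. The array is uniform and independent of row $i$ of $R$.

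Since $\eta\alpha/2\ge C+3$ and $h=\Omega(n)$, for large $n$ we have
$$(h/e)^{b-1}\ge n^{\alpha+C+2}\ge qh\cdot mn .$$
Apply Lemma 12 with $\Gamma=mn$ to the targets $\delta_{i2},\dots,\delta_{ih}$. It assigns to each selected segment a left endpoint in $\{2,\dots,h\}$, or the free position $1$ in the case $v=h$. Apply it again to $-\delta_{i,h+1},\dots,-\delta_{i,2h-1}$. This assigns a position in $\{h+1,\dots,2h-1\}$, or the free position $n+1$. In row $i$, let each selected segment join its two positions.

The probability that one of these $2m$ applications fails is at most $4/n$. □

*Proof of Theorem 9.* The lower bound is Lemma 10. It suffices to prove the upper bounds with $O(\eta)$ in place of $\eta$.

If $\alpha<\alpha_0$, Lemma 11 gives $O(n)$ segments. If $\alpha>m/\eta$, Lemma 1 gives $mn\le(1+2\eta)F$ segments. So let $\alpha_0\le\alpha\le m/\eta$. We show that the number $k$ from either part of Lemma 13 yields a segmentation with minimum TNMU and $k+O(n)$ segments. This is enough, because $n\alpha/2\le(1+\eta)F$ for $\alpha\le\eta m$, and the bound $mn$ is always available. For large $n$ we have $k\le\kappa:=n^{C+2}$.

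Put $K=3C+4$. Let $q$ be the largest power of $B$ with $q\le(L+1)n^{-K}$, and let $M=\lfloor(L+1)/q\rfloor$. Then $q\ge B$ and $n^K\le M\le n^{K+1}$.

W.h.p. all entries of $A$ are smaller than $qM$. Conditioned on this, $A=qH+R$, where $H$ and $R$ are independent and uniform with entries in $\{0,\dots,M-1\}$ and $\{0,\dots,q-1\}$, respectively. Construct $A_0$ from $R$ by Lemma 13. The matrix $E=(A_0-R)/q$ has integer entries in $[0,\kappa]$, and
$$A=qA'+A_0,\qquad\text{where }A'=H-E .$$
Given $R$, the distribution of $A'$ is within total variation distance $mn\kappa/M=o(1)$ of that of $H$. Hence w.h.p. $A'$ is nonnegative and satisfies the conclusion of Lemma 11, with $M-1$ in place of $L$.

Next we show, under the original distribution, that w.h.p. any two row complexities of $A$ differ by more than $2\kappa q$. Fix all entries of a row except $a_{ij}$. As long as $a_{ij}$ is not smaller than its neighbours, the row complexity is $a_{ij}$ plus a constant. Some entry of the row is maximal, so the complexity takes any given value with probability at most $n/(L+1)$. The rows are independent. Hence our claim fails with probability at most
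$$m^2n(4\kappa q+1)/(L+1)\le5/n .$$

Assume all these events, and delete the row $i^*$ of greatest complexity. Segment the remaining rows of $A'$ by Lemma 11, multiply the coefficients by $q$, and add the $k$ terms of $A_0$. This segments the remaining rows of $A$ with $k+O(n)$ segments. By the triangle inequality, its TNMU is at most
$$\kappa q+\max_{i\ne i^*}c_i(A-A_0)\le2\kappa q+\max_{i\ne i^*}c_i(A)\le c(A).$$
Lemma 1 restores row $i^*$ at the cost of $n$ segments. With part a) of Lemma 13, every step takes polynomial time. □

## 6 Results for the greedy algorithm on random maps

Call the greedy algorithm *local* if in each row it chooses a feasible essential interval of highest priority, where the priority of $[l,r]$ depends only on $u$ and the sequence $a_{i,l-1},\dots,a_{i,r+1}$. Ties are broken by the lexicographic order of $(l,r)$. Engel's rule, which maximizes first the potential and then the length, is local with this tie-breaking.

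**Theorem 14.** *Let $L$ be fixed, $m\le n^C$ and $n\to\infty$. A local greedy algorithm uses w.h.p. at most $n+o(n)$ segments. For large fixed $L$, its NS is therefore w.h.p. at most $\big(1+O(\log\log L/\log L)\big)s(A)$.*

*Proof.* Call a nonempty essential interval *exact for $u$* if $x$, $y$ and all its entries are at least $u$. Such an interval is feasible whatever the gap is. Choosing an interval which is not exact lowers the gap by at least $1$.

An *island* is a maximal interval of positive entries in a row of the original matrix. Its *ideal run* is defined as follows. For $u=L,\dots,1$, repeatedly subtract $u$ on the best interval of the island which is exact for $u$, until none is left.

These moves create no new exact intervals. So in each ideal move, $u$ equals $x$, $y$ or the least entry, and $\rho_i$ decreases as in the proof of Theorem 2. Hence an island has at most as many ideal moves as positions. If $N_i(u)$ is the number of ideal moves with coefficient $u$ in row $i$, then $\sum_uN_i(u)\le n$.

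Put $\Lambda=\ln^2n$ and $\Delta=n^{0.6}$. W.h.p. all islands have length at most $\Lambda$. Changing one entry changes $c_i$ by at most $L$. It changes the contribution of the islands of length at most $\Lambda$ to $N_i(u)$ by at most $2\Lambda$. By McDiarmid's inequality we may therefore assume
$$g_i\le\Delta,\qquad|N_i(u)-N_{i'}(u)|\le\Delta\qquad\text{for all }i,i',u .$$
In particular, each row makes at most $\Delta$ moves which are not exact.

The coefficients of the algorithm do not increase. Indeed, if $(u',S')$ is admissible for $A-uS$, then
$$c(A-u'S')\le c(A-uS-u'S')+u=c(A)-u',$$
so $(u',S')$ is admissible for $A$. Thus the run consists of phases $u=L,\dots,1$, with $T_u\ge0$ steps in phase $u$. At the end of phase $u$, some row has no interval which is exact for $u$.

Call an island *bad* in phase $u$ if it receives a move which is not exact at any time of the run, or if an earlier phase ended before its ideal moves of that phase were completed. By locality, every other island follows its ideal run during phase $u$.

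Let $E_u$ be the largest number of bad islands in a row, so that $E_L\le\Delta$. Put $X_u=\Delta+L\Lambda E_u$. An island receives at most $L\Lambda$ moves altogether. So in every row, all but at most $X_u$ of the $T_u$ moves are ideal moves in good islands. Hence $T_u\le N_i(u)+X_u$.

In a row which ends the phase without an exact interval, all good islands have completed their ideal moves. Therefore, for every $i$,
$$T_u\ge N_i(u)-\Delta-\Lambda E_u\ge N_i(u)-X_u .$$
It follows that each row leaves at most $2X_u$ ideal moves of good islands undone. Thus $E_{u-1}\le E_u+2X_u$. By induction all $X_u$ are $O(\Delta\Lambda^L)=o(n)$, and $\sum_uT_u\le n+o(n)$.

The second assertion follows from Lemma 10b. □

The explicit bounds can be compared with the experiments of [4] on $15\times15$ maps.

| $L$ | average NS reported in [4] | upper bound of Theorem 4 | upper bound of [4] |
|---|---|---|---|
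| 8 | 14.1 | 42 | 239 |
| 16 | 17.1 | 52 | 239 |
| 10,000 | 48.9 | 126 | 239 |

For $L=10{,}000$ we may use the exact number $121$ of intervals in place of $n^2$ in Lemma 10a. This gives $\Pr[s(A)\le25]<10^{-18}$. So the reported average is within a factor $1.9$ of what any method can achieve, even without a condition on the TNMU.

## 7 Concluding remarks

Several questions remain open. Theorem 14 is proved only for fixed $L$. When $L$ grows with $n$, our bounds allow the greedy algorithm to lose a factor of order $\log n$ on random maps, and we do not know whether it does. For $\alpha$ of the same order as $m$, the sharp upper bound in Theorem 9 is an existence result, and we have no polynomial algorithm which attains it. For bounded $\alpha$, we have in general determined only the order of $s(A)$ and $s_0(A)$.

For maps with $n=O(m)$, Theorems 7 and 8 place the largest value of $s_0(A)/s(A)$ between the orders $m^{2/3}$ and $m$. Finally, we have not treated interleaf collision or tongue and groove constraints. Our proofs choose the intervals of different rows independently and do not carry over directly.
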